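# CONTINUITY SETS AND CANTOR SETS: CONVERSES TO THE TOPOLOGICAL GLIVENKO–CANTELLI THEOREM

Claude

*Autonomous unpublished manuscript*

For a Suslin class of closed subsets of a Polish space, the frequencies of an iid sample converge to the probabilities on all members of the class, outside a single null set, if and only if all members are continuity sets for one finer Polish topology. This occurs under every distribution if and only if there is no Cantor set all of whose closed subsets are cut out by the class. For Suslin classes of Borel sets, the only obstruction to such convergence under every distribution is a Cantor set all of whose discrete subsets are shattered.

**Keywords:** Glivenko–Cantelli classes, continuity sets, hypo-convergence, shattering.

## 1. Introduction and problem setting

Consider independent observations $X^1,X^2,\dots$, defined on a complete probability space $(\Omega,\mathscr A,\mu)$, with common distribution $P$ on the Borel field $\mathscr B$ of a Polish space $E$. Their empirical measures are
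$$P^\nu(B,\omega)=\frac1\nu\sum_{i=1}^\nu I_B(X^i(\omega)),\qquad B\in\mathscr B .$$
A class $\mathscr C\subset\mathscr B$ is a Glivenko–Cantelli class for $P$ when
$$\sup_{C\in\mathscr C}|P^\nu(C)-P(C)|\to0\quad\text{a.s.}\tag{1.1}$$
We call it a *pointwise Glivenko–Cantelli class* for $P$ when there is one null set $N$ such that
$$P^\nu(C,\omega)\to P(C)\qquad\forall C\in\mathscr C,\ \forall\omega\notin N.\tag{1.2}$$

For locally compact $E$, Salinetti and Wets [10] derived (1.1) for a class of closed sets from two topological hypotheses; see also [7]. The class must be *bicompact*: it is compact for set convergence, and the complement of the interior depends continuously on the set. It must also lie in $\operatorname{cont}P$, the class of sets with $P$-null boundary. They motivate the second hypothesis by pointing to (1.2), and regard it as part of a minimal requirement.

Is it really required? Taken literally, it is not: a single nowhere dense closed set of positive measure satisfies (1.1). This example disappears once the set is declared to be open. However, an uncountable class cannot in general be repaired one set at a time without destroying the separability of $E$. So we ask whether (1.2) always comes from continuity sets of *some* Polish topology, and what a class must contain if (1.2) fails.

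We answer both questions for Suslin classes, that is, classes with a jointly Borel parametrization. For closed sets, (1.2) holds exactly when one finer Polish topology places the whole class in $\operatorname{cont}P$, and we compute the error when it does not (theorem 5.1). For Borel sets, (1.2) fails for some $P$ exactly when the class shatters every discrete subset of some Cantor set. If the members are closed, the class then cuts out every closed subset of some Cantor set (theorem 5.2). We also exhibit two situations in which the topology need not be changed. One is that of translation invariant classes of closed sets under absolutely continuous distributions (corollary 5.3). The other concerns (1.1) for regular closed sets under a Baire-typical distribution (theorem 5.4).

The classical converses deal with uniform convergence. Billingsley and Topsøe [2] characterized the *$P$-uniformity classes*, on which every sequence converging narrowly to $P$ converges uniformly. Vapnik and Chervonenkis [13] and Talagrand [12] characterized (1.1) for a given $P$. Closest to our results is the theorem of van Handel [5], which extends work of Adams and Nobel [1]. For a class with a countable pointwise dense subclass, it shows that (1.1) for *all* $P$ is equivalent to finite bracketing for all $P$, and to the absence of a Boolean $\sigma$-independent sequence. Theorem 5.1 obtains countably many brackets for closed sets from one $P$, with neither uniformity nor such a subclass. Theorem 5.2 is the counterpart of van Handel's measure-free criterion for (1.2). Corollary 5.3 strengthens Simon's theorem [11] that a closed subset of a locally compact second countable group has null boundary if its translates have finite VC dimension.

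Section 2 collects the tools. Closed sets are treated in section 3 and Borel sets in section 4. The theorems are assembled in section 5.

## 2. Preliminaries

A class $\mathscr C=\{C_t,\ t\in T\}$ is *Suslin* if $T$ is a nonempty Polish space and the graph
$$G:=\{(x,t)\mid x\in C_t\}$$
is Borel in $E\times T$. When $E$ is locally compact, this covers every class of closed sets that is Borel, or analytic, for the topology of set convergence. In particular it covers the bicompact classes.

Let $Q:=P^{\mathbb N}$. For a Suslin class, the sequences in $E^{\mathbb N}$ along which convergence fails for some $C_t$ form an analytic set. This set is unaffected by changes in finitely many coordinates, so its $Q$-measure is 0 or 1.

We use the following facts about Polish spaces from Kechris [6].

- **(K1)** Given countably many Borel sets and a real Borel function, there is a finer Polish topology, with the same Borel sets, in which the sets are clopen and the function is continuous (section 13).
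- **(K2)** A Borel subset of $E\times T$ whose sections in $E$ are open has the form $\bigcup_nU_n\times B_n$, with $U_n$ open and $B_n$ Borel (28.7).
- **(K3)** A Borel map into a separable metric space has a continuous restriction to some dense $G_\delta$ set (8.38).
- **(K4)** A Borel relation has a universally measurable selection on its domain (18.1).

We also use the strong law for bounded martingale differences: if the event $H_\nu$ is determined by $X^1,\dots,X^\nu$, then
$$\frac1n\sum_{\nu=1}^n\big[I_{H_\nu}-\mu(H_\nu\mid X^1,\dots,X^{\nu-1})\big]\to0\quad\text{a.s.}\tag{2.1}$$

For closed sets, half of (1.2) is automatic. For locally compact $E$ this is contained in [10, theorem 4.1], and for empirical measures it goes back to Varadarajan [14].

**PROPOSITION 2.1**

Suppose random probability measures $M^\nu$ satisfy $M^\nu(F)\to P(F)$ a.s. for each closed $F$. Then, outside one null set, $\limsup_\nu M^\nu(F)\le P(F)$ for all closed $F$. That is, $M^\nu\to P$ narrowly a.s.

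*Proof*

Fix a countable base. Outside one null set, convergence holds on all complements of finite unions of basic sets. Every closed set is a decreasing intersection of such complements. □

The class $\mathscr C$ *cuts out* a subset $F$ of $Z$ if $C\cap Z=F$ for some $C\in\mathscr C$. It *shatters* $D$ if it cuts out every subset of $D$. A *Cantor set* is a homeomorphic image of $\{0,1\}^{\mathbb N}$. A set is *discrete* if each of its points is isolated in it; its closure may be uncountable. For $\alpha\in\{0,1\}^{\mathbb N}$, the word formed by the first $n$ digits is denoted by $\alpha|n$.

**PROPOSITION 2.2**

Suppose $\mathscr C$ shatters every discrete subset of a Cantor set $Z$. Let $P$ be nonatomic with $P(Z)=1$, and let $\eta>0$. Then a.s. some $C\in\mathscr C$ satisfies
$$\liminf_\nu P^\nu(C)\le\eta,\qquad\limsup_\nu P^\nu(C)\ge1-\eta .$$

*Proof*

By compactness there are $r_i>0$ such that every closed ball of radius $r_i$ centered in $Z$ has measure at most $\eta2^{-i}$. Let
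$$J:=\{j\mid\operatorname{dist}(X^j,X^i)>r_i\text{ for all }i<j\}.$$
By (2.1), $J$ a.s. has lower density at least $1-\eta$. The points $X^j$, $j\in J$, are distinct and form a discrete set. Divide $\mathbb N$ into consecutive intervals of rapidly increasing length. Choose $C$ so that, for $j\in J$, it contains $X^j$ exactly when $j$ lies in an even-numbered interval. The two bounds follow by looking at the ends of the intervals. □

## 3. Inner approximation of classes of closed sets

Throughout this section $\mathscr C$ is a Suslin class of closed sets. Applying (K2) to the complement of $G$, and then (K1) to $T$, we may assume that
$$G\text{ is closed and }t\mapsto P(C_t)\text{ is continuous.}\tag{3.1}$$
Fix a complete metric on $T$. In view of proposition 2.1, what matters is approximation from within.

**DEFINITION 3.1**

The *inner defect* of $\mathscr C$ is
$$\delta(\mathscr C,P):=\inf_{\mathscr L}\ \sup_{C\in\mathscr C}\ \inf\{P(C\setminus L)\mid L\in\mathscr L,\ L\subset C\},$$
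where $\mathscr L$ ranges over the countable families of closed sets that contain $\emptyset$.

The outer infimum is attained, by the union of a minimizing sequence of families. For nonempty $V\subset T$, define the closed set
$$L_V:=\bigcap_{t\in V}C_t .$$

**PROPOSITION 3.2**

If $0<\epsilon<\delta(\mathscr C,P)$, there is a nonempty closed $T_0\subset T$ such that
$$P(L_V)\le P(C_t)-\epsilon\quad\text{whenever }V\text{ is open in }T_0\text{ and }t\in V.\tag{3.2}$$

*Proof*

Call $S\subset T$ *small* if there is a countable family of closed sets such that each $C_t$, $t\in S$, contains a member $L$ with $P(C_t\setminus L)\le\epsilon$. Countable unions of small sets are small, and $T$ is not small. By the Lindelöf property, the union $O$ of all small open sets is small. Hence $T_0:=T\setminus O$ is nonempty.

If $O'$ is open and $O'\cap T_0$ is small, then $O'$ is small and so misses $T_0$. Thus no nonempty open subset of $T_0$ is small. For $V$ open in $T_0$, the set $\{t\in V\mid P(C_t)-P(L_V)<\epsilon\}$ is small, and it is open in $T_0$ by (3.1). It is therefore empty. □

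Let $\mathscr V$ be an enumerated countable base of nonempty open sets for $T_0$. We now let the observations choose a member of $\mathscr C$, discarding each observation whenever this is still possible.

**PROPOSITION 3.3**

If $0<\epsilon<\delta(\mathscr C,P)$, then a.s. some $C\in\mathscr C$ satisfies $\limsup_\nu P^\nu(C)\le P(C)-\epsilon$.

*Proof*

Fix $V_0\in\mathscr V$. Given $V_{\nu-1}$, let $V_\nu$ be the first member of $\mathscr V$ such that

(i) $\operatorname{cl}V_\nu\subset V_{\nu-1}$ and $\operatorname{diam}V_\nu\le1/\nu$;

(ii) if $X^\nu\notin L_{V_{\nu-1}}$, then $U\times V_\nu$ misses $G$ for some neighborhood $U$ of $X^\nu$.

Such a member exists because $G$ is closed. For a given pair of basic sets, the admissible values of $X^\nu$ form a Borel set. So $V_\nu$ is a measurable function of $X^1,\dots,X^\nu$.

The sets $V_\nu$ have one common point $\tau$. By (ii), $X^\nu\in C_\tau$ implies $X^\nu\in L_{V_{\nu-1}}$. Hence (2.1) and (3.2) give, a.s.,
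$$P^n(C_\tau)\le\frac1n\sum_{\nu=1}^nI_{L_{V_{\nu-1}}}(X^\nu)=\frac1n\sum_{\nu=1}^nP(L_{V_{\nu-1}})+o(1)\le P(C_\tau)-\epsilon+o(1).\qquad\square$$

A positive defect also has a consequence in which no measure appears. The repeated splitting of sets of positive measure used below is in the tradition of [3,5]. Here it is carried out on the points and on the parameters together.

**PROPOSITION 3.4**

If $\delta(\mathscr C,P)>0$, then $\mathscr C$ cuts out every closed subset of some Cantor set.

*Proof*

Take $\epsilon$, $T_0$ and $\mathscr V$ as above. For $t\in T_0$ put
$$R_t:=C_t\setminus\bigcup\{L_V\mid t\in V\in\mathscr V\}.$$
The union is countable and directed upward, so $P(R_t)\ge\epsilon$ by (3.2). The set $\{(x,t)\mid x\in R_t\}$ is Borel. Hence $t\mapsto I_{R_t}$ is a Borel map into $L^1(P)$, and by (K3) its restriction to some dense set $T_1\subset T_0$ is continuous.

A *cell* is a compact subset of $E$ of positive measure. A *position* is a pair $(V,t)$ with $V$ open in $T_0$ and $t\in V\cap T_1$. A cell $B$ is *inside* $(V,t)$ if $B\subset R_t$, and *outside* it if $B\times V$ misses $G$.

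*Claim.* If cells $B_0,\dots,B_k$, not necessarily distinct, are inside $(V,t)$, there are cells $B'_j\subset B_j$ and a position $(V',t')$ with $V'\subset V$ such that $B'_0$ is outside it and $B'_1,\dots,B'_k$ are inside it.

By continuity, choose $W\in\mathscr V$ with $t\in W\subset V$ such that $P(B_j\cap R_u)>0$ for all $j$ and all $u\in W\cap T_1$. Let $W_0\subset W\cap T_1$ be countable and dense in $W$. Since $G$ is closed, $L_W=\bigcap_{u\in W_0}C_u$. The cell $B_0$ misses $L_W$, so $P(B_0\setminus C_{t'})>0$ for some $t'\in W_0$. Choose cells $B_0'\subset B_0\setminus C_{t'}$ and $B'_j\subset B_j\cap R_{t'}$ for $j\ge1$. The compact set $B'_0\times\{t'\}$ misses $G$. So does $B_0'\times V'$ for a small neighborhood $V'$ of $t'$. This proves the claim.

We now construct, for each $n$, cells $B_s$ for $s\in\{0,1\}^n$ and positions $(V_S,t_S)$ for $S\subset\{0,1\}^n$, such that
$$B_s\text{ is inside }(V_S,t_S)\text{ if }s\in S,\text{ and outside it if }s\notin S.\tag{3.3}$$
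For $n=0$, take any position and a cell inside it, and use the claim to obtain the position for $S=\emptyset$.

To pass from level $n-1$ to level $n$, give each word the cell of its parent. Give each $S$ the position of $S^-$, the set of parents of its elements. Then (3.3) fails only for the pairs $(s,S)$ with $s\notin S$ and the parent of $s$ in $S^-$. For these, the cell is inside instead of outside. Correct these pairs one at a time, applying the claim to the position of $S$ and all cells currently inside it. No other relation is disturbed. Finally, shrink the cells and the sets $V_S$ so that their diameters are at most $2^{-n}$ and $\operatorname{cl}V_S\subset V_{S^-}$.

Taking $S=\{s\}$ in (3.3) shows that the cells of one level are disjoint. So the point $z(\alpha)\in\bigcap_nB_{\alpha|n}$ defines a homeomorphism $z$ onto a Cantor set $Z$.

Let $F\subset\{0,1\}^{\mathbb N}$ be closed and put $S_n:=\{\alpha|n : \alpha\in F\}$. Since $S_n^-=S_{n-1}$, the points $t_{S_n}$ converge to some $t\in\bigcap_nV_{S_n}$. If $\alpha\in F$, then $(z(\alpha),t_{S_n})\in G$ for all $n$, and so $z(\alpha)\in C_t$. If $\alpha\notin F$, then $\alpha|n\notin S_n$ for some $n$, and so $z(\alpha)\notin C_t$. Thus $C_t\cap Z=z(F)$. □

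## 4. Shattering by classes of Borel sets

In this section $\mathscr C$ is a Suslin class of Borel sets for which (1.2) fails under $P$. There is no closed graph with which to pass to the limit. Instead, we insert prescribed points into a sample on which convergence fails, and take limits in a compact set of such samples.

For finite $J\subset\mathbb N$ and $z\in E^J$, let $Q_z$ be the product measure on $E^{\mathbb N}$ under which $\xi_i=z_i$ for $i\in J$ and the other coordinates have distribution $P$. For $i\notin J$, we write $Q_{z,\,i\mapsto x}$ when coordinate $i$ is also frozen, at $x$.

**PROPOSITION 4.1**

There are a compact $K\subset E^{\mathbb N}$, a map $\tau:K\to T$ and a Borel set $A\subset K\times E$ with $(Q\otimes P)(A)>0$ that have the following properties, where $A^x:=\{\xi\mid(\xi,x)\in A\}$.

(i) The *labels* $Y_i(\xi):=I_{C_{\tau(\xi)}}(\xi_i)$ are continuous on $K$.

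(ii) Let $z\in E^J$, let $H\subset K$ be Borel and let $y\in\{0,1\}$. For $P$-almost every $x$ with $Q_z(H\cap A^x)>0$, there is $i\notin J$ such that $Q_{z,\,i\mapsto x}(H\cap\{Y_i=y\})>0$.

*Proof*

Write $P^\nu_\xi$ for the empirical measures of a sequence $\xi$, and let $\mathscr B_0=\{B_1,B_2,\dots\}$ be a countable field generating $\mathscr B$. Call $r\in L^2(P)$, $0\le r\le1$, a *cluster density* of $(\xi,t)$ if, along some subsequence,
$$P^\nu_\xi(B\cap C_t)\to\int_Br\,dP\qquad\forall B\in\mathscr B_0 .\tag{4.1}$$
This is a Borel relation in $(\xi,t,r)$, since it says that
$$\liminf_\nu\sum_m2^{-m}\Big|P^\nu_\xi(B_m\cap C_t)-\int_{B_m}r\,dP\Big|=0 .$$

For $Q$-almost every $\xi$, we have $P^\nu_\xi\to P$ on $\mathscr B_0$, and for some $t$ a subsequence of $P_\xi^\nu(C_t)$ has a limit different from $P(C_t)$. Along a further subsequence, all the left sides of (4.1) converge. The limit is additive on $\mathscr B_0$ and dominated by $P$. It is therefore given by a cluster density $r$, and $\int r\,dP\ne P(C_t)$. By (K4), such a pair $t(\xi)$, $r(\xi,\cdot)$ can be chosen as a Borel function of $\xi$ on a Borel set of full measure. We take a version of $r(\xi,x)$ that is jointly Borel with values in $[0,1]$.

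Next we adjoin an independent second sample, a device from [13]. Let $\xi'$ and $\xi''$ be the sequences of odd and even coordinates of $\xi$. Set $\tau(\xi):=t(\xi')$ and
$$\rho(\xi,x):=\tfrac12\big[r(\xi',x)+I_{C_{\tau(\xi)}}(x)\big].$$
We have $P^{2\nu}_\xi=\frac12(P^\nu_{\xi'}+P^\nu_{\xi''})$, and $\xi''$ is independent of $\tau(\xi)$. So, for almost every $\xi$, $\rho(\xi,\cdot)$ is a cluster density of $(\xi,\tau(\xi))$. By Lusin's theorem there is a compact set $K$ of such sequences, with $Q(K)>0$, on which (i) holds. Put
$$A:=\{(\xi,x)\in K\times E\mid0<\rho(\xi,x)<1\}.$$
The section $A_\xi$ contains every $x$ with $r(\xi',x)\ne I_{C_{\tau(\xi)}}(x)$. These two functions have different integrals, so $P(A_\xi)>0$ for all $\xi\in K$.

To prove (ii), consider the Borel set
$$B:=\{x\mid Q_{z,\,i\mapsto x}(H\cap\{Y_i=y\})=0\text{ for all }i\notin J\}.$$
By Fubini's theorem, $Q_z$-almost every $\xi\in H$ has no index $i\notin J$ with $\xi_i\in B$ and $Y_i(\xi)=y$.

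Also, $Q_z$-almost every $\xi$ satisfies $P_\xi^\nu(B\triangle B')\to P(B\triangle B')$ for all $B'\in\mathscr B_0$. For such $\xi\in K$, approximate $B$ in measure by members of $\mathscr B_0$. Along the subsequence attached to $\rho(\xi,\cdot)$, this gives
$$P^\nu_\xi(B\cap C_{\tau(\xi)})\to\int_B\rho(\xi,\cdot)\,dP,\qquad P^\nu_\xi(B\setminus C_{\tau(\xi)})\to\int_B(1-\rho(\xi,\cdot))\,dP .$$
For $Q_z$-almost every $\xi\in H$ one of these limits is 0, whence $P(B\cap A_\xi)=0$. By Fubini's theorem again, $Q_z(H\cap A^x)=0$ for almost every $x\in B$. This is (ii). □

We must keep many possible insertions available at once. As in Mycielski's construction of perfect independent sets [8], we work with sets of finite configurations that have positive measure.

Let $S$ be a finite set of *sites*. A *plan* $\pi$ on $S$ consists of a set $F\subset S$ of *free* sites, a finite set $J\subset\mathbb N$, an injection $g:J\to S\setminus F$, and values $y_i\in\{0,1\}$ for $i\in J$. The site $g(i)$ is said to be *pinned*, with index $i$ and label $y_i$. A site may be neither free nor pinned. The *weight* of $\pi$ at $w\in E^S$ is
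$$p_\pi(w):=Q_{w\circ g}\Big(K\cap\bigcap_{i\in J}\{Y_i=y_i\}\cap\bigcap_{s\in F}A^{w_s}\Big),\tag{4.2}$$
a Borel function of $w$. A finite family $\Pi$ of plans is *viable* on a product $U=\prod_sU_s$ of open sets if
$$\{w\in U\mid p_\pi(w)>0\text{ for all }\pi\in\Pi\}\tag{4.3}$$
has positive $P^S$-measure.

**PROPOSITION 4.2**

Let $\Pi$ be viable on $U$ and let $s\in S$.

(i) (*Pinning.*) Suppose $s$ is free in $\pi\in\Pi$, and let $y\in\{0,1\}$. For some index $i$ not used by $\pi$, the family stays viable when we add the plan obtained from $\pi$ by changing $s$ from free to pinned, with index $i$ and label $y$.

(ii) (*Splitting.*) Replace $s$ by two sites $s0,s1$, with $U_{s0}=U_{s1}=U_s$. In every plan where $s$ is free, make both new sites free. Replace every plan where $s$ is pinned by two plans, one moving the pin to $s0$ and the other moving it to $s1$. Leave the other plans unchanged. The resulting family is viable.

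*Proof*

Fix the coordinates of $w$ other than $w_s$. If $s$ is free in $\pi$, let $H_\pi$ be the set in (4.2) with the factor $A^{w_s}$ omitted, and let $z_\pi:=w\circ g$. Neither depends on $w_s$.

(i) Apply proposition 4.1(ii) to $z_\pi$ and $H_\pi$, and then Fubini's theorem. At almost every $w$ in (4.3), some index $i$ gives the new plan positive weight. One index does so on a set of positive measure.

(ii) Suppose the section $B$ of (4.3) at the fixed coordinates has $P(B)>0$. For each $\pi$ in which $s$ is free and each $x\in B$, the indicator $\phi_\pi(x)$ of $H_\pi\cap A^x$ is a nonzero element of the separable space $L^1(Q_{z_\pi})$. By the Lindelöf property, $B$ is covered by countably many of the Borel sets
$$\{x\in B\mid\|\phi_\pi(x)-\phi_\pi(x_0)\|<\tfrac12\|\phi_\pi(x_0)\|\text{ for all these }\pi\},\qquad x_0\in B.$$
One of them, $B'$, has positive measure.

Let $x,x'\in B'$. Each of $H_\pi\cap A^x$ and $H_\pi\cap A^{x'}$ covers more than half of $H_\pi\cap A^{x_0}$, so their intersection has positive measure. Hence the plans with both new sites free have positive weight at $(w_{s0},w_{s1})=(x,x')$. The other new plans have positive weight there because $x,x'\in B$. Integration over the fixed coordinates completes the proof. □

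**PROPOSITION 4.3**

The class $\mathscr C$ shatters every discrete subset of some Cantor set.

*Proof*

We construct families $\Pi_n$ of plans on $\{0,1\}^n$, viable on products $\prod_sU_s$. At level 0, take the open set $E$ and the one plan whose only site is free and whose index set is empty. It is viable because $(Q\otimes P)(A)>0$.

Given level $n-1$, split all its sites in turn to obtain a family $\Pi'_n$. For every $\pi\in\Pi_n'$ and every assignment of labels to some of its free sites, use repeated pinning to add a plan that extends $\pi$ by exactly these pins. This yields a finite viable family $\Pi_n\supset\Pi_n'$.

The plan with all sites free belongs to $\Pi'_n$. So any two sites are pinned with opposite labels in some plan of $\Pi_n$. Since no point is both in and out of a set $C_{\tau(\xi)}$, every $w$ in (4.3) has distinct coordinates. By the Lindelöf property we can therefore shrink the $U_s$, keeping viability, so that their closures are disjoint, lie in the sets of the preceding level, and have diameter at most $2^{-n}$ for a complete metric on $E$. The point $z(\alpha)\in\bigcap_nU_{\alpha|n}$ defines a homeomorphism $z$ onto a Cantor set.

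Let $D\subset\{0,1\}^{\mathbb N}$ be discrete and let $\ell:D\to\{0,1\}$. For $\alpha\in D$, let $n(\alpha)$ be the least $n\ge1$ such that no other point of $D$ begins with $\alpha|n$. We choose $\pi_n\in\Pi_n$ so that, for every $\alpha\in D$:

- if $n<n(\alpha)$, the site $\alpha|n$ is free;
- if $n\ge n(\alpha)$, it is pinned with label $\ell(\alpha)$ and with an index $i(\alpha)$ that does not depend on $n$.

The initial plan serves as $\pi_0$. Given $\pi_{n-1}$, take its descendant in $\Pi'_n$ that moves the pin at $\alpha|(n-1)$ to $\alpha|n$ for every $\alpha$ with $n(\alpha)<n$. The sites $\alpha|n$ with $n(\alpha)\ge n$ are free in this plan. Those with $n(\alpha)=n$ are shared with no other point of $D$. Pinning them with the labels $\ell(\alpha)$ gives $\pi_n$.

By viability there is $\xi^n\in K$ such that
$$\xi^n_{i(\alpha)}\in U_{\alpha|n}\quad\text{and}\quad Y_{i(\alpha)}(\xi^n)=\ell(\alpha)\qquad\text{whenever }n(\alpha)\le n .$$
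Let $\xi\in K$ be a cluster point of the $\xi^n$. The coordinates and the labels are continuous on $K$, so $\xi_{i(\alpha)}=z(\alpha)$ and $Y_{i(\alpha)}(\xi)=\ell(\alpha)$ for all $\alpha\in D$. Thus, for $\alpha\in D$, the set $C_{\tau(\xi)}$ contains $z(\alpha)$ exactly when $\ell(\alpha)=1$. □

## 5. Converse Glivenko–Cantelli theorems

We begin with a fixed distribution. Recall that nonnegative functions $f^\nu$ on $T$ hypo-converge to 0 when $f^\nu(t_\nu)\to0$ for every convergent sequence $t_\nu$.

**THEOREM 5.1**

Let $\mathscr C=\{C_t,\ t\in T\}$ be a Suslin class of closed subsets of a Polish space $E$, and let the observations be iid with distribution $P$. Then
$$\sup_{C\in\mathscr C}\ \limsup_{\nu\to\infty}|P^\nu(C)-P(C)|=\delta(\mathscr C,P)\quad\text{a.s.}\tag{5.1}$$
Moreover, the following are equivalent.

(a) $\mathscr C$ is a pointwise Glivenko–Cantelli class for $P$.

(b) $\delta(\mathscr C,P)=0$.

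(c) For some finer Polish topology on $E$ with the same Borel sets, $\mathscr C\subset\operatorname{cont}P$.

(d) For some finer Polish topology on $T$, the functions $t\mapsto|P^\nu(C_t)-P(C_t)|$ a.s. hypo-converge to 0.

(e) Whenever random probability measures $M^\nu$ satisfy $M^\nu(F)\to P(F)$ a.s. for each closed $F$, they converge to $P$ on all of $\mathscr C$ outside one null set.

*Proof*

Let $\mathscr L$ attain the infimum in definition 3.1, and let $M^\nu$ be as in (e). Outside one null set, the conclusion of proposition 2.1 holds and $M^\nu\to P$ on $\mathscr L$. Then, for every $C\in\mathscr C$,
$$P(C)-\delta(\mathscr C,P)\le\sup_{L\in\mathscr L,\,L\subset C}P(L)\le\liminf_\nu M^\nu(C)\le\limsup_\nu M^\nu(C)\le P(C).$$
This proves (b)⇒(e) and the inequality $\le$ in (5.1). Proposition 3.3, applied along a sequence $\epsilon\uparrow\delta(\mathscr C,P)$, gives the reverse inequality. Hence (a)⇔(b).

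Assume (b). By (K1), we can make every $L\in\mathscr L$ clopen. Each $C\in\mathscr C$ remains closed, and its interior contains all members of $\mathscr L$ that lie in $C$. This gives (c).

For (d), return to the original topology on $E$ and arrange (3.1). The sets $\{t\mid L\subset C_t\}$, $L\in\mathscr L$, are closed; make them clopen. Work outside the null set above, with $M^\nu=P^\nu$, and let $t_\nu\to t$. Each $L\in\mathscr L$ contained in $C_t$ is eventually contained in $C_{t_\nu}$, so $\liminf P^\nu(C_{t_\nu})\ge P(C_t)$. Since $G$ is closed, the sets $\operatorname{cl}\bigcup_{k\ge m}C_{t_k}$ decrease to a subset of $C_t$, so $\limsup P^\nu(C_{t_\nu})\le P(C_t)$. As $P(C_{t_\nu})\to P(C_t)$, (d) follows.

Each of (d) and (e) plainly implies (a). So does (c), by proposition 2.1 in the finer topology. □

In particular, every Suslin class of closed sets that satisfies (1.1) has property (c). By (e), it also satisfies (1.2) for every stationary ergodic sequence with marginal $P$.

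The implication (a)⇒(c) already fails for differences of two closed sets. We adapt an example from [11]. Let $P$ be the standard normal distribution and $\lambda$ Lebesgue measure. Let $D$ consist of the midpoints of the bounded gaps of a Cantor subset of $\mathbb R$ of positive measure. It is discrete, hence a difference of closed sets, and $\lambda(\operatorname{cl}D)>0$. Since $D-D$ is countable, a.s. no translate of $D$ contains two observations. So the translates satisfy (1.1).

Suppose they satisfied (c). Their new closures would be null, so for every $\eta>0$ there would be a countable family of Borel sets $U$ with $P(U)<\eta$ such that each translate lies in one of them. For some $U$, the set $S:=\{t\in[0,1]\mid D+t\subset U\}$ has positive measure. By continuity of translation in $L^1$, $\lambda((S+x)\setminus U)=0$ for every $x$ in the usual closure of $D$. Fubini's theorem then gives $t\in[0,1]$ with $P(t+\operatorname{cl}D)<\eta$. This is impossible for small $\eta$.

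We turn to the distribution-free criterion.

**THEOREM 5.2**

For a Suslin class $\mathscr C$ of Borel subsets of a Polish space, the following are equivalent.

(a) $\mathscr C$ is a pointwise Glivenko–Cantelli class for every $P$.

(b) There is no Cantor set all of whose discrete subsets are shattered by $\mathscr C$.

If the members of $\mathscr C$ are closed, these are also equivalent to:

(c) There is no Cantor set all of whose closed subsets are cut out by $\mathscr C$.

When (a) fails, there is a $P$ such that, for every $\eta>0$, a.s. some $C\in\mathscr C$ has $\liminf P^\nu(C)\le\eta$ and $\limsup P^\nu(C)\ge1-\eta$.

*Proof*

Propositions 2.2 and 4.3 give (a)⇔(b) and the last assertion. If $D$ is discrete and $D'\subset D$, then $D\cap\operatorname{cl}D'=D'$. Hence (b)⇒(c). For closed sets, (c) forces $\delta(\mathscr C,P)=0$ for all $P$ by proposition 3.4, and theorem 5.1 gives (a). □

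The word "discrete" cannot be replaced by "finite": the finite subsets of $[0,1]$ satisfy (a) and shatter every finite set. Nor can it be replaced by "countable": the closed subsets of a Cantor set violate (a) and shatter only discrete sets. In terms of what it shatters, this last class is thus the smallest counterexample, even among classes of Borel sets.

We end with two cases in which the original topology suffices.

**COROLLARY 5.3**

Let $E$ be a locally compact second countable group with left Haar measure $\lambda$, and let $P\ll\lambda$. A class of closed sets that is invariant under left translations satisfies (1.2) if and only if all its members have $\lambda$-null boundary. If a closed set has a boundary of positive measure, its left translates cut out every closed subset of some Cantor set.

*Proof*

Null boundaries suffice by proposition 2.1. Conversely, suppose the translates of a closed set $C$ satisfy (1.2). They form a Suslin class, so their inner defect is 0. Let $\mathscr L$ attain it. For $L\in\mathscr L$, consider the closed set $S_L:=\{g\mid L\subset gC\}$.

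We use Steinhaus's convolution argument. For compact $S\subset S_L$ and $L'\subset L$, the function $\phi(y):=\lambda(S\cap L'y^{-1})$ is continuous and vanishes off $C$. Thus $\{\phi>0\}\subset\operatorname{int}C$. The substitution $x=gy$ gives
$$(\lambda\otimes\lambda)\{(g,x)\in S\times L'\mid\phi(g^{-1}x)=0\}=\int_{\{\phi=0\}}\phi\,d\lambda=0 .$$
By $\sigma$-compactness it follows that, for almost every $g$, each $L\in\mathscr L$ contained in $gC$ lies in $\operatorname{int}(gC)$ up to a null set. Hence $P(g\operatorname{bdry}C)=0$ for almost every $g$. Integrating in $g$ gives $\lambda((\operatorname{bdry}C)^{-1})=0$, so $\operatorname{bdry}C$ is null. The last assertion now follows from theorem 5.2. □

For a closed set with a boundary of positive measure, Simon [11, theorem 2.6] obtained arbitrarily large finite shattered sets. For regular closed sets, that is, closures of open sets, Fuhrmann, Glasner, Jäger and Oertel [4, proposition 3.3] obtained an infinite shattered set, which they can moreover place in a given dense subgroup. The corollary yields a whole Cantor set on which the translates cut out everything that closed sets can.

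The last result uses an averaging argument of a kind familiar from the theory of fragmentability [9].

**THEOREM 5.4**

Let $\mathscr C$ be any class of regular closed subsets of a Polish space $E$. For all $P$ outside a meager set of probability measures, in the narrow topology, (1.1) holds if and only if $\mathscr C$ is a $P$-uniformity class. For these $P$, (1.1) implies $\mathscr C\subset\operatorname{cont}P$, and the two are equivalent when $E$ is locally compact and $\mathscr C$ is bicompact.

*Proof*

Let $\mathscr N_\epsilon$ be the closed set of those $P$ such that every neighborhood of $P$ contains $P_1,P_2$ with $P_1(C)-P_2(C)>\epsilon$ for some $C\in\mathscr C$. Let $\mathscr O_k$ be the open set of those $P$ for which there are $C_1,\dots,C_k\in\mathscr C$ with
$$P(\operatorname{int}C_i\setminus C_j)+P(\operatorname{int}C_j\setminus C_i)>\epsilon/4\qquad\text{for }i\ne j.\tag{5.2}$$
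We show by induction that $\mathscr O_k$ meets every nonempty open $\mathscr U\subset\mathscr N_\epsilon$. The case $k=1$ is trivial.

By the induction hypothesis, we may shrink $\mathscr U$ so that (5.2) holds on it for fixed $C_1,\dots,C_k$. Their boundaries are nowhere dense, so some finitely supported $P_0\in\mathscr U$ does not charge them. Shrink $\mathscr U$ to a convex open neighborhood of $P_0$ on which
$$P(C_i)<P_0(C_i)+\epsilon/4,\qquad P(\operatorname{int}C_i)>P_0(C_i)-\epsilon/4,\qquad i\le k.$$
Choose $P_1,P_2\in\mathscr U$ and $C\in\mathscr C$ with $P_1(C)-P_2(C)>\epsilon$. Since $C$ is regular closed, we can move the mass of $P_1$ on $C$ slightly into $\operatorname{int}C$ while staying in $\mathscr U$. Then $P:=\frac12(P_1+P_2)\in\mathscr U$ satisfies
$$P(\operatorname{int}C\setminus C_i)+P(\operatorname{int}C_i\setminus C)\ge\tfrac12\big[P_1(\operatorname{int}C)-P_1(C_i)+P_2(\operatorname{int}C_i)-P_2(C)\big]>\epsilon/4 .$$
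So $P\in\mathscr O_{k+1}$.

The boundary of $\mathscr N_\epsilon$ is nowhere dense, so $\mathscr N_\epsilon\setminus\bigcap_k\mathscr O_k$ is meager. Discard these sets for $\epsilon=1,\frac12,\frac13,\dots$, and let $P$ be a remaining measure for which $\mathscr C$ is not a uniformity class. Then $P$ lies in one of the $\mathscr N_\epsilon$, and so $\mathscr C$ is not totally bounded in $L^1(P)$. It contains a sequence with $P(C_i\triangle C_j)\ge\eta>0$ for $i\neq j$.

By [13], a countable class obeys the uniform law in probability if and only if the expected logarithm of the number of subsets it cuts out of $\{X^1,\dots,X^\nu\}$ is $o(\nu)$. If (1.1) held, this condition would pass from the $C_i$ to their symmetric differences. But on every finite sample two of the $C_i$ agree, which gives an error of at least $\eta$. So (1.1) fails.

Conversely, a uniformity class satisfies (1.1) by proposition 2.1. It also lies in $\operatorname{cont}P$, because mass on the boundary of a closed set can be moved off the set by arbitrarily small displacements. Finally, a bicompact class contained in $\operatorname{cont}P$ satisfies (1.1) by [10, theorem 4.2]. □

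For Suslin classes of closed sets, then, the continuity hypothesis of [10] is exactly the content of (1.2), provided the topology may be adapted to $P$. Such a topology exists for every $P$ unless the class reproduces, on some Cantor set, the whole space of its closed subsets.

## References

[1] T.M. Adams and A.B. Nobel, Uniform approximation of Vapnik–Chervonenkis classes, Bernoulli 18 (2012) 1310–1319.

[2] P. Billingsley and F. Topsøe, Uniformity in weak convergence, Z. Wahrsch. verw. Gebiete 7 (1967) 1–16.

[3] J. Bourgain, D.H. Fremlin and M. Talagrand, Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978) 845–886.

[4] G. Fuhrmann, E. Glasner, T. Jäger and C. Oertel, Irregular model sets and tame dynamics, Trans. AMS 374 (2021) 3703–3734.

[5] R. van Handel, The universal Glivenko–Cantelli property, Probab. Theory Related Fields 155 (2013) 911–934.

[6] A.S. Kechris, *Classical Descriptive Set Theory* (Springer, New York, 1995).

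[7] R. Lucchetti, G. Salinetti and R.J.-B. Wets, Uniform convergence of probability measures: topological criteria, J. Multivariate Anal. 51 (1994) 252–264.

[8] J. Mycielski, Algebraic independence and measure, Fund. Math. 61 (1967) 165–169.

[9] I. Namioka, Radon–Nikodým compact spaces and fragmentability, Mathematika 34 (1987) 258–281.

[10] G. Salinetti and R.J.-B. Wets, Glivenko–Cantelli type theorems: an application of the convergence theory of stochastic suprema, Ann. Oper. Res. 30 (1991) 157–168.

[11] P. Simon, VC-sets and generic compact domination, Israel J. Math. 218 (2017) 27–41.

[12] M. Talagrand, The Glivenko–Cantelli problem, Ann. Probab. 15 (1987) 837–870.

[13] V.N. Vapnik and A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.

[14] V.S. Varadarajan, On the convergence of sample probability distributions, Sankhyā 19 (1958) 23–26.
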